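\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Scar Destruction and Exact Schr\"odinger Control\\ on Slowly Moving Metric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

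\begin{abstract}
On a compact metric graph with rationally independent edge lengths, the free
Schr\"odinger equation is exactly controllable only if the control set meets
every cycle and every path between exterior vertices. We prove that this
obstruction disappears when the lengths vary in time. Consider the
norm-preserving free Schr\"odinger equation of a time-dependent metric on a
finite connected graph without degree-two vertices, with Kirchhoff and
Dirichlet or Neumann conditions. For every initial metric and almost every
constant velocity of the lengths, however small, it is exactly controllable in
$L^2$, in arbitrarily short time, from every nonempty open set that meets each
one-edge loop. The loop condition is necessary for every motion. Under the
same condition, controllability holds for an open dense set of $H^2$ motions,
and for almost every metric and direction of motion its cost grows at most
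polynomially as the speed tends to zero.

The mechanism is an uncertainty principle. Motion replaces the edge phases of
the secular equation by noncommuting Weyl operators. An invisible state must
satisfy two independent relations among these operators, and a nonresonance
condition makes this impossible.
\end{abstract}

\section{Introduction}

Ammari, Duca, Joly and Le Balc'h \cite{ADJL} showed that the Schr\"odinger
equation on a metric graph is exactly controllable under their Graph Geometric
Control Condition (GGCC). This condition requires the control set to meet
every \emph{primitive subgraph}, that is, every simple cycle and every simple
path joining two exterior vertices. Nguyen \cite{N} proved the converse for
the free equation and all rationally independent metrics. Thus a typical
network needs an actuator for each independent cycle and for almost each
exterior vertex. It is natural to ask whether a small modification of the
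network can remove this requirement. By Nguyen's theorem, a generic change of
the lengths cannot.

His proof suggests what might. An eigenfunction of frequency $k$ concentrates
on a primitive subgraph $K$ when the phases $k\ell_e$, $e\subset K$, are all
close to prescribed values. Suppose now that the lengths have velocities
$v_e$. A wave crosses an edge in a time of order $1/k$, during which the
phases drift by an amount of order $|v|$. This amount does not decrease with
$k$, so even a slow motion should detune scars uniformly at high frequency.
The difficulty is to turn this into an estimate for every solution on every
graph. There is no spectral decomposition, and the evolution is not adiabatic
at high frequency.

We first find an exact substitute for the secular equation. A solution on the
moving graph unfolds to a vector $\Phi$ of Schr\"odinger waves on the line.
This vector satisfies the usual bond-scattering system, with $e^{ik\ell_e}$
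replaced by a unitary operator $W_e$, and
\begin{equation}\label{eq:weyl-relations}
W_eW_f=q_{ef}W_fW_e,\qquad
q_{ef}=\exp\Bigl(\frac i2(v_e\ell_f-\ell_ev_f)\Bigr).
\end{equation}
The phase torus of the static theory has become a noncommutative torus.

We then show that this system has no nonzero solution vanishing on the
controlled edges. For a three-edge Dirichlet star controlled on its third
edge, such a solution gives a vector $a$ with $W_1^2a=a=W_2^2a$, and
\eqref{eq:weyl-relations} forces $a=0$ unless $q_{12}^4=1$. On a general graph
the relations are not explicit. We handle them by a shortest-path argument
over a division ring, a determinant argument, and a conservation law. A
Carleman estimate on the line then gives observability.

\subsection{Main results}

Throughout, $\G$ is a finite connected graph with edge set $\E$. Vertices of
degree one are \emph{exterior}. All others are \emph{interior}; we assume that
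there is at least one and that each has degree at least three. Parallel edges
are allowed, and a \emph{loop} is an edge whose endpoints coincide. Each edge
is parametrized by $y\in(0,1)$. The control set $\omega$ is a nonempty open
subset of the disjoint union of these intervals, and an edge is
\emph{controlled} if it meets $\omega$.

A \emph{motion} is a map $\ell\in H^2((0,T);\R^\E)$ whose components are
positive on $[0,T]$. It is \emph{uniform} on an interval if $\ddot\ell=0$
there. We study
\begin{equation}\label{eq:main}
i\partial_tw_e+\frac i2\,\frac{\dot\ell_e}{\ell_e}\,w_e
=-\ell_e^{-2}\partial_y^2w_e+Vw_e+\mathbf 1_\omega f,\qquad e\in\E.
\end{equation}
At interior vertices $w$ is continuous and
$\sum_e\ell_e^{-1}\partial_\nu w_e=0$. Each exterior vertex carries a fixed
Dirichlet or Neumann condition. The second-order operator is therefore the
Kirchhoff Laplacian $\Delta_{\ell(t)}$ of the current metric. The term
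$\frac i2\dot\ell_e/\ell_e$ compensates for the change of volume, so that
$\|w\|_t^2=\sum_e\ell_e(t)\int_0^1|w_e|^2\dd y$ is conserved when $f=0$. The
potential $V$ is real and satisfies $\int_0^T\|V(t)\|_\infty^2\dd t<\infty$.
\emph{Exact controllability} in time $T$ means that any $L^2$ state can be
steered to any other by some $f\in L^2((0,T)\times\omega)$.

\begin{theorem}[Control by uniform motion]\label{thm:uniform}
Let $V=0$. If some loop is uncontrolled, then \eqref{eq:main} is not exactly
controllable for any motion. If every loop is controlled, then
\eqref{eq:main} with $\ell(t)=\ell^0+tv$ is exactly controllable in every time
$T>0$ up to which the lengths stay positive, in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item The metric $\ell^0\in(0,\infty)^\E$ is arbitrary, and $v$ lies outside a
countable union of affine hyperplanes that depends only on $\ell^0$.
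\item The metric $\ell^0$ is rationally independent and
$v=c\mathbf 1_{\mathcal M}$. Here $\mathcal M\subset\E$ contains an edge of
every primitive subgraph that misses $\omega$, and
$c\,m\cdot\ell^0\notin4\pi\Z$ for all $m\in\Z^\E\setminus\{0\}$.
\end{enumerate}
\end{theorem}

On a graph without loops, one arbitrarily short interval therefore controls the
whole network, with no loss of derivatives. For an explicit example, take for
$\ell^0_e$ the square roots of distinct primes and let all edges grow at one
positive rational speed. Case (ii) also shows that, apart from loops, a moving
edge can take the place of a controlled edge in GGCC.

Both cases are instances of a condition on $(\ell^0,v)$ that we call
\emph{admissibility} (Definition~\ref{def:admissible}). The effect persists
for nonuniform motions.

\begin{theorem}[Generic motions and potentials]\label{thm:generic}
Assume that every loop is controlled, and fix $T>0$.
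\begin{enumerate}[label=(\roman*)]
\item For $V=0$, equation \eqref{eq:main} is exactly controllable for all
motions in a set that is open and dense for the $H^2$ topology.
\item Suppose that $(\ell(t_0),\dot\ell(t_0))$ is admissible at one instant
$t_0\in(0,T)$. Then, for every $V$, the states reachable from zero form a
closed subspace of finite codimension.
\item If in addition the motion is uniform near $t_0$, then, for every $V$,
exact controllability holds with the potential $\mu V$ for all real $\mu$
outside a closed discrete set not containing $0$.
\end{enumerate}
\end{theorem}

Let $\mathfrak c_T\in(0,\infty]$ be the best constant in the observability
inequality
\begin{equation}\label{eq:obs}
\|w(0)\|_0\le\mathfrak c_T
\Bigl(\int_0^T\|\mathbf 1_\omega w(t)\|_t^2\dd t\Bigr)^{1/2}
\end{equation}
for solutions with $f=0$. By duality it is the cost of the controls.

\begin{theorem}[Cost of slow motion]\label{thm:cost}
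Assume that every loop is controlled, let $V=0$, and fix $T>0$. Suppose that
the numbers $v_e\ell^0_f-\ell^0_ev_f$, one for each pair of distinct edges, are
rationally independent. Then there are $C,N,\eps_0>0$ such that the motion
$\ell^0+\eps tv$ satisfies
\[
\mathfrak c_T(\eps)\le C\eps^{-N}\qquad\text{for all }0<\eps<\eps_0.
\]
If moreover GGCC fails and $|m\cdot\ell^0|\ge c_0|m|^{-\tau}$ for all
$m\in\Z^\E\setminus\{0\}$, with $c_0>0$ and $\tau>|\E|-1$, then
$\mathfrak c_T(\eps_j)\ge C^{-1}\eps_j^{-1/(2\tau+2)}$ along a sequence
$\eps_j\to0$.
\end{theorem}

\subsection{Related Work}

\paragraph{Control on static graphs}
Networks controlled from one vertex are treated by D\'ager and Zuazua
\cite{DZ}. There the controllable spaces depend on the arithmetic of the
lengths and generally involve a loss of regularity. In \cite{ADJL}, exact
Schr\"odinger controllability without GGCC is obtained on a symmetric
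four-edge star with a badly approximable length ratio. By \cite{N}, such
metrics form a null set on every graph that fails GGCC. The scars responsible
for this were classified, for generic metrics, by Colin de Verdi\`ere
\cite{CdV}.

\paragraph{Moving domains and moving controls}
The quadratic gauge for a uniformly expanding interval goes back to Doescher
and Rice \cite{DR}. Unitary dynamics were formulated on moving domains by Duca
and Joly \cite{DJ} and on moving graphs by Smilansky and Sofer \cite{SS};
Remark~\ref{rem:SS} compares the latter model with \eqref{eq:main}. Hoang
\cite{H} studied observability on a moving interval. Duca, Joly and Turaev
\cite{DJT} obtain approximate controllability by using a slow deformation as
the control. In our setting the motion is prescribed and does not depend on
the states. Moving a point actuator along a string is a known way to avoid
small divisors \cite{Ca}. Our actuator never leaves its edge.

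\paragraph{Quantum tori}
McConnell and Pettit \cite{MP} proved that a nonzero finitely generated module
over a quantum torus of rank $n$, with multiplicatively independent
parameters, has Gelfand--Kirillov dimension at least $n-1$. Brookes and Groves
\cite{BG} and Brookes \cite{Br} developed the theory for general parameters.
Lemmas~\ref{lem:growth} and~\ref{lem:uncertainty} are versions of these
results. We prove them in the form we need and claim no novelty for their
methods. Lemma~\ref{lem:cut} is a noncommutative counterpart of the generic
nonvanishing theorem of Berkolaiko and Liu \cite{BL}, in which loops are also
the exception.

\paragraph{Positioning of the present work}
To our knowledge, the earlier theorems on exact internal $L^2$ controllability
that cover general graphs all assume GGCC. The new ingredients here are the
quantized secular system, the absence of invisible vectors in its unitary
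representations, and the passage from this fact to observability. We use the
results of \cite{N} only for the lower bound in Theorem~\ref{thm:cost} and in
Remark~\ref{rem:homothety}.

\section{Moving-graph and arithmetic preliminaries}

Let $\mathcal H=\bigoplus_eL^2(0,1)$. Let $\mathcal Q$ be the space of
edgewise $H^1$ functions that are continuous at the vertices and satisfy the
Dirichlet conditions. Write $\beta$ for multiplication by
$\dot\ell_e/\ell_e$ on each edge, and put
\[
\mathfrak m_t(w,z)=\sum_e\ell_e(t)\int_0^1w_e\overline{z_e}\dd y,\qquad
\mathfrak a_t(w,z)=\sum_e\ell_e(t)^{-1}\int_0^1w_e'\overline{z_e'}\dd y.
\]

\begin{lemma}[Unitary propagator]\label{lem:wp}
Equation \eqref{eq:main} with $f=0$ generates a strongly continuous propagator,
unitary from $(\mathcal H,\mathfrak m_s)$ to $(\mathcal H,\mathfrak m_t)$. Its
solutions satisfy
\begin{equation}\label{eq:weak}
\int_0^T\mathfrak m_t\bigl(w,(i\partial_t+\tfrac i2\beta+\Delta_{\ell(t)}-V)\psi\bigr)\dd t=0
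\end{equation}
for every $\psi$ that is compactly supported in time, has $\partial_t\psi$ and
$\partial_y^2\psi$ in $L^2$, and obeys the vertex conditions.
\end{lemma}

\begin{proof}
Consider first the reduced equation $i\partial_tw=-\Delta_{\ell(t)}w$, in the
form
\begin{equation}\label{eq:reduced}
\frac{\dd}{\dd t}\mathfrak m_t(w,\phi)
=\dot{\mathfrak m}_t(w,\phi)-i\mathfrak a_t(w,\phi),\qquad\phi\in\mathcal Q.
\end{equation}
Galerkin approximations satisfy
$\frac{\dd}{\dd t}\mathfrak m_t(w,w)=\dot{\mathfrak m}_t(w,w)$ and
$\frac{\dd}{\dd t}\mathfrak a_t(w,w)=\dot{\mathfrak a}_t(w,w)$. Data in
$\mathcal Q$ therefore give solutions with
$\|w(t)\|_{H^1}\le C\|w(s)\|_{H^1}$, in both time directions. The first
identity holds for every solution of \eqref{eq:reduced} that is bounded in
$\mathcal Q$, as one sees by taking difference quotients in time. This gives
uniqueness and, by density, a bounded propagator on $\mathcal H$.

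We add the terms $-\frac i2\beta w+Vw$ by Duhamel's formula. Since
$\dot{\mathfrak m}_t(w,w)=\mathfrak m_t(\beta w,w)$, the norm is then
conserved. Finally, \eqref{eq:weak} follows from \eqref{eq:reduced} by
integration by parts, density and Duhamel's formula.
\end{proof}

Controlled solutions are also defined by Duhamel's formula. By unitarity, the
adjoint of the map from $f$ to the final state is, up to a unitary factor, the
observation operator $O:w(0)\mapsto\mathbf 1_\omega w$. Exact controllability
is thus equivalent to \eqref{eq:obs} with $\mathfrak c_T<\infty$.

Put $n=|\E|$ and order the edges. Let $q=(q_{ef})$ be a family of nonzero
scalars with $q_{ee}=1$ and $q_{fe}=q_{ef}^{-1}$. For an antisymmetric integer
matrix $Z$ and for $m,m'\in\Z^\E$, set
\[
q(Z)=\prod_{e<f}q_{ef}^{Z_{ef}},\qquad
m\wedge m'=m\,m'^{\mathsf T}-m'm^{\mathsf T},\qquad
q(m,m')=q(m\wedge m').
\]
For the family \eqref{eq:weyl-relations} we have
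$q(Z)=\exp(\frac i2\,v\cdot Z\ell)$.

\begin{definition}[Nonresonance and admissibility]\label{def:admissible}
Let $h\in[0,\infty)^\E$. The family $q$ is \emph{$h$-nonresonant} if, for all
antisymmetric integer matrices $Z$,
\begin{equation}\label{eq:nonres}
q(Z)=1\iff Zh=0.
\end{equation}
It is \emph{admissible} if this holds for some $h$ such that every primitive
subgraph contains a controlled edge or an edge with $h_e>0$. A pair $(\ell,v)$
is admissible if the family \eqref{eq:weyl-relations} is.
\end{definition}

\begin{lemma}[Admissible uniform motions]\label{lem:examples}
In cases (i) and (ii) of Theorem~\ref{thm:uniform}, the pair $(\ell^0+tv,v)$ is
admissible for all $t$.
\end{lemma}

\begin{proof}
Since $v\cdot Zv=0$, the family $q$ does not depend on $t$. In case (i), take
$h=\ell^0$ and exclude the hyperplanes $v\cdot Z\ell^0=4\pi j$, where $j\in\Z$
and $Z\ell^0\ne0$. In case (ii), take $h=\mathbf 1_{\mathcal M}$. Then $Zh$ is
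an integer vector and $v\cdot Z\ell^0=-c\,(Zh)\cdot\ell^0$, which lies in
$4\pi\Z$ exactly when $Zh=0$.
\end{proof}

\section{Unfolding and the quantized secular system}

\subsection{Weyl operators in place of phases}

Let $\B$ be the set of directed bonds. A bond $b$ has an origin $o(b)$, a
reversal $\bar b$ and an edge $e(b)$. We write $\ell_b$ for $\ell_{e(b)}$, and
likewise for other quantities indexed by edges. The scattering matrix $S$ on
$\C^\B$ has one block for each vertex, acting on the bonds with that origin.
At an interior vertex of degree $d$ the entries of the block are
$2/d-\delta_{bb'}$. At an exterior vertex the block is $-1$ (Dirichlet) or $1$
(Neumann). Thus $S$ is real and symmetric, and $S^2=I$. No entry of a block
vanishes, because $d\ne2$.

Fix a time and put $v=\dot\ell$. On $L^2_{\rm loc}(\R)$ define
\begin{equation}\label{eq:W}
(W_e\phi)(x)=e^{iv_e(2x-\ell_e)/4}\phi(x-\ell_e).
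\end{equation}
These operators are unitary on $L^2(\R)$ and satisfy
\eqref{eq:weyl-relations}. For these or any other operators $W_e$, set
\[
(Ua)_b=W_b(Sa)_{\bar b},\qquad b\in\B.
\]
Let $\Pi$ be the coordinate projection onto the bonds of controlled edges.

For $w\in\mathcal H$, let $w_b$ be $w_{e(b)}$ parametrized from $o(b)$, and put
\begin{equation}\label{eq:gauge}
u_b(x)=e^{iv_bx^2/(4\ell_b)}\,w_b(x/\ell_b),\qquad0<x<\ell_b.
\end{equation}

\begin{lemma}[Unfolding]\label{lem:unfold}
There is a unique $\Phi\in L^2_{\rm loc}(\R)^\B$ such that $\Phi_b=u_b$ on
$(0,\ell_b)$ and
\begin{equation}\label{eq:secular}
\Phi(-x)=S\Phi(x),\qquad\Phi=U\Phi.
\end{equation}
For $R\ge2\max_e\ell_e$,
\begin{equation}\label{eq:mass}
C^{-1}R\|w\|^2\le\|\Phi\|_{L^2(-R,R)}^2\le CR\|w\|^2,
\end{equation}
where $C$ depends only on upper and lower bounds for the lengths.
\end{lemma}

\begin{proof}
Define $\Phi_b(x)=e^{iv_b(2x-\ell_b)/4}(S\Phi)_{\bar b}(x-\ell_b)$ recursively
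for $x>\ell_b$, and put $\Phi(-x)=S\Phi(x)$ for $x>0$. These choices are
forced. The first relation in \eqref{eq:secular} then holds on $\R$, and the
second is equivalent to
\[
\Phi_b(x)=e^{iv_b(2x-\ell_b)/4}\,\Phi_{\bar b}(\ell_b-x).
\]
This holds for $x>\ell_b$ by construction, and for $0<x<\ell_b$ by
\eqref{eq:gauge}. For $x<0$ it is the same identity for $\bar b$ at the point
$\ell_b-x$.

The function $s\mapsto\sum_b\int_s^{s+\ell_b}|\Phi_b|^2$ has derivative
$|S\Phi(s)|^2-|\Phi(s)|^2=0$, so it equals $2\|w\|^2$. Integration in $s$
gives \eqref{eq:mass}.
\end{proof}

\subsection{The unfolded equation}

Let $w$ solve \eqref{eq:main} with $f=0$, and let $\Phi(t)$ be the unfolding of
$w(t)$. Put $P=i\partial_t+\partial_x^2$ and
$\kappa(t)=|\ddot\ell(t)|+\|V(t)\|_\infty$.

\begin{proposition}[Unfolded dynamics]\label{prop:dynamics}
We have $P\Phi=F$ in distributions on $(0,T)\times\R$, where $F(t)$ is a
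linear function of $w(t)$ and
\begin{equation}\label{eq:F}
\|F(t)\|_{L^2(-R,R)}\le C_R\,\kappa(t)\,\|w(0)\|_0.
\end{equation}
The constant depends only on $R$, the graph and bounds for the lengths. In
particular, $\Phi$ is a free wave while the motion is uniform and $V=0$.
\end{proposition}

\begin{proof}
Differentiation of \eqref{eq:gauge} and \eqref{eq:W} gives, for regular $w$
and $\phi$,
\begin{align}
Pu_b&=e^{i\dot\ell_bx^2/(4\ell_b)}
\Bigl(i\partial_t+\frac{i\dot\ell_b}{2\ell_b}+\ell_b^{-2}\partial_y^2\Bigr)w_b
-\frac{\ddot\ell_bx^2}{4\ell_b}u_b,\label{eq:cov1}\\
PW_e\phi&=W_eP\phi-\tfrac14\ddot\ell_e(2x-\ell_e)W_e\phi.\label{eq:cov2}
\end{align}
We use these identities on test functions. Both transformations, and their
inverses, send smooth test functions to functions whose first time derivative
and second space derivative are in $L^2$. Such functions are allowed in
\eqref{eq:weak}. By mollification they are also allowed in any equation
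$P\Phi=F$ with $\Phi,F\in L^2_{\rm loc}$.

Define
\[
F_b=\begin{cases}
\bigl(V-\ddot\ell_bx^2/(4\ell_b)\bigr)u_b,&0<x<\ell_b,\\[2pt]
W_b(SF)_{\bar b}-\frac14\ddot\ell_b(2x-\ell_b)\Phi_b,&x>\ell_b,
\end{cases}
\qquad F(-x)=SF(x),
\]
with $V$ evaluated at the corresponding point of the edge. Finitely many steps
of this recursion cover $(-R,R)$, which proves \eqref{eq:F}.

By \eqref{eq:weak} and \eqref{eq:cov1}, $P\Phi_b=F_b$ for $0<x<\ell_b(t)$.
Next let $r_0=\min_{e,t}\ell_e(t)$, and let $\psi$ be a smooth test vector
supported in $|x|<r_0$. The vector $\zeta(x)=\psi(x)+S\psi(-x)$ satisfies
$\zeta(0)=S\zeta(0)$ and $\zeta'(0)=-S\zeta'(0)$, which are the vertex
conditions. The gauge factor is $1+O(x^2)$ and preserves them. Hence
\[
\iint\Phi\cdot\overline{P\psi}=\iint_{x>0}u\cdot\overline{P\zeta}
=\iint_{x>0}F\cdot\overline\zeta=\iint F\cdot\overline\psi,
\]
so $P\Phi=F$ for $|x|<r_0$.

Suppose that $P\Phi=F$ for $|x|<r$. By \eqref{eq:secular} and
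\eqref{eq:cov2}, $P\Phi_b$ is a locally square-integrable function on
$|x-\ell_b(t)|<r$, and it equals $F_b$ on the part where $x>\ell_b(t)$. The
equation therefore holds for $-r<x<r+r_0$, and by reflection for
$|x|<r+r_0$. Induction completes the proof.
\end{proof}

\section{Absence of quantized scars}\label{sec:algebra}

In this section every loop is assumed to be controlled. A vector
$a=(a_b)_{b\in\B}$ is \emph{invisible} if
\begin{equation}\label{eq:invisible}
a=Ua,\qquad\Pi a=0.
\end{equation}

\begin{theorem}[No invisible vectors]\label{thm:noscar}
Let $q$ be admissible. Let $W_e$ be unitary operators on a Hilbert space
$\mathfrak H$ with $W_eW_f=q_{ef}W_fW_e$. Then every invisible
$a\in\mathfrak H^\B$ is zero.
\end{theorem}

The proof consists of three algebraic lemmas and a final step that uses
unitarity.

\subsection{Localization of a quantum torus}

Let $\F$ be a field of characteristic zero containing the $q_{ef}$. Let $\A$ be
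the $\F$-algebra generated by symbols $W_e^{\pm1}$ subject to
$W_eW_f=q_{ef}W_fW_e$. The ordered monomials $W^m$, $m\in\Z^\E$, form a basis,
and $W^mW^{m'}=q(m,m')W^{m'}W^m$. For a subgroup $L\subset\Z^\E$, let $\A_L$ be
the span of the $W^m$ with $m\in L$. As an iterated skew Laurent extension of
$\F$, it is a Noetherian domain, so it has a division ring of fractions.

Fix an auxiliary rationally independent vector $\gamma\in(0,\infty)^\E$. Let
$\D_L$ be the ring of formal series $\sum_{m\in L}c_mW^m$ that have, for each
$C$, only finitely many nonzero terms with $\gamma\cdot m\le C$. A nonzero
series $g$ has a unique term minimizing $\gamma\cdot m$. We call it the
\emph{leading term}, denote the minimum by $\nu(g)$, and put $\nu(0)=\infty$.
Leading terms multiply, and the geometric series shows that $\D_L$ is a
division ring. Conjugation by $W^m$ extends to an automorphism $\sigma_m$ of
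$\D_L$, which multiplies $W^k$ by $q(m,k)$ and preserves $\nu$.

Let $M$ be a left $\A$-module generated by the components of an invisible
vector $a$, and put
\[
M_L=\D_L\otimes_{\A_L}M.
\]
Each $W^m$ acts bijectively on $M_L$ by
$g\otimes x\mapsto\sigma_m(g)\otimes W^mx$. This action is
$\sigma_m$-semilinear, and for $m\in L$ it is multiplication by
$W^m\in\D_L$. Since $\D_L$ contains the ring of fractions of $\A_L$, we have
$1\otimes x=0$ exactly when a nonzero element of $\A_L$ annihilates $x$.
Consequently
\begin{equation}\label{eq:torsion}
M_L=0\iff\text{each $a_b$ is annihilated by a nonzero element of $\A_L$.}
\end{equation}

\subsection{Invisibility costs two dimensions}

The next two lemmas hold for every $q$.

\begin{lemma}[Elimination of one edge]\label{lem:cut}
For every edge $e$, we have $M_L=0$ for $L=\Z^{\E\setminus\{e\}}$.
\end{lemma}

\begin{proof}
We compute in $M_L$. Let $b_1,b_2$ be the bonds of $e$, with origins
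$p_1,p_2$, and put $x_j=a_{b_j}$. In the equations $a_b=W_b(Sa)_{\bar b}$ with
$e(b)\ne e$, all coefficients on the right have positive valuation. A Neumann
series therefore solves these equations:
\[
a_b=G_{b1}x_1+G_{b2}x_2,\qquad e(b)\ne e.
\]
Here $G_{bj}$ is a sum over the walks in $\G-e$ that start at $p_j$ and end
with the bond $\bar b$. A walk contributes a product of nonzero entries of $S$
and of the $W_f$ along it. The valuation of this contribution is the
$\gamma$-length of the walk. It suffices to prove that $x_1=x_2=0$, which is
clear if $e$ is controlled.

Otherwise $e$ is not a loop, so $p_1\ne p_2$. Choose a bond $b_0$ of a
controlled edge whose origin $p_0$ is interior. From
$a_{b_0}=a_{\bar b_0}=0$ we get $(Sa)_{b_0}=0$, and hence
$\sum_{o(b)=p_0}a_b=0$. This reads
\[
t_1x_1+t_2x_2=0,
\]
where $t_j$ is the sum over all walks from $p_j$ to $p_0$ in $\G-e$, the empty
walk contributing $1$.

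At least one of $p_1,p_2$ is connected to $p_0$ in $\G-e$. Shortest walks are
simple paths. Distinct simple paths ending at $p_0$ have distinct edge sets,
and therefore distinct $\gamma$-lengths. It follows that $\nu(t_j)$ is the
$\gamma$-distance from $p_j$ to $p_0$ in $\G-e$, and that
$\nu(t_1)\ne\nu(t_2)$. After relabeling, $x_1=gx_2$ with $\nu(g)>0$.

The two equations belonging to $e$ have the form
\[
x_2=W_e(r_1x_1+s_1x_2),\qquad x_1=W_e(s_2x_1+r_2x_2).
\]
Here $\nu(s_j)>0$, while $r_j$ has leading term $S_{b_jb_j}\ne0$. Substitute
$x_1=gx_2$, multiply the first equation by $g$, and subtract it from the
second. Since $W_e$ is injective and semilinear,
\[
\bigl[r_2+s_2g-\sigma_e^{-1}(g)(r_1g+s_1)\bigr]x_2=0,
\]
where $\sigma_e$ is conjugation by $W_e$. The bracket has valuation zero and is
invertible. Hence $x_2=0$ and $x_1=0$.
\end{proof}

\begin{lemma}[Growth bound]\label{lem:growth}
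If $L\subset\Z^\E$ has rank at least $n-1$, then $M_L=0$.
\end{lemma}

\begin{proof}
Fix $x=a_b$. By Lemma~\ref{lem:cut} and \eqref{eq:torsion}, for each $e$ there
is a nonzero annihilator of $x$ that does not involve $W_e$. After
multiplication by a monomial, its exponents are nonnegative. Let $\mu^e$ be its
largest exponent in the graded lexicographic order, so that $\mu^e_e=0$.

If $m\ge\mu^e$ coordinatewise, then $W^mx$ is a linear combination of vectors
$W^{m'}x$ with $m'\ge0$ preceding $m$. If $m\ge0$ dominates none of the
$\mu^e$, then at least two coordinates of $m$ are smaller than
$\max_{e,f}\mu^e_f$. The vectors $W^mx$ with $m\ge0$ and $|m|_1\le N$
therefore span a space of dimension $O(N^{n-2})$. Multiplying by one monomial,
we obtain the same bound for all $m\in\Z^\E$ with $|m|_\infty\le N$. This cube
contains at least $cN^{n-1}$ points of $L$. For large $N$ the corresponding
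vectors are linearly dependent, and \eqref{eq:torsion} applies.
\end{proof}

\subsection{The uncertainty principle}

For $h\in[0,\infty)^\E$, put $\Lambda=\{m\in\Z^\E:h\cdot m=0\}$.

\begin{lemma}[Reduction to commuting phases]\label{lem:uncertainty}
If $q$ is $h$-nonresonant, then $M_\Lambda=0$. In particular, $M=0$ if $h$ is
also rationally independent.
\end{lemma}

\begin{proof}
Suppose that $M_\Lambda\ne0$. Since $\Z^\E/\Lambda$ is torsion-free, a basis of
$\Lambda$ extends to a basis of $\Z^\E$. Let $L\supset\Lambda$ be spanned by a
subset of this basis, and be maximal with $M_L\ne0$. By
Lemma~\ref{lem:growth}, at least two basis vectors $m,m'$ lie outside $L$.

Let $m_j\notin L$ be any basis vector. By maximality, each $a_b$ is
annihilated by a nonzero polynomial in $W^{m_j}$ with coefficients in $\A_L$.
Multiply this relation by arbitrary monomials. We obtain linear recurrences
over $\D_L$, in the $j$th exponent alone, whose extreme coefficients are
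nonzero. They reduce this exponent to a bounded range without changing the
other exponents outside $L$. Hence $M_L$ has finite dimension $r\ge1$ over
$\D_L$.

Write a basis of $M_L$ as a column $\xi$. Then $W^m\xi=A\xi$ and
$W^{m'}\xi=B\xi$ with $A,B\in GL_r(\D_L)$, and the commutation relation gives
\begin{equation}\label{eq:AB}
\sigma_m(B)A=q(m,m')\,\sigma_{m'}(A)B.
\end{equation}
Let $Q_L\subset\F^\times$ be generated by the $q(k,k')$ with $k,k'\in L$. The
group $\Gamma=\{cW^k:c\in\F^\times,\ k\in L\}/Q_L$ is abelian, and the leading
term defines a homomorphism $\D_L^\times\to\Gamma$.

The Dieudonn\'e determinant \cite[Ch.~IV]{Ar} is the homomorphism from
$GL_r(\D_L)$ to the abelianization of $\D_L^\times$ that is trivial on
elementary matrices and multiplies the entries of diagonal matrices. Composing
it with the leading term gives a homomorphism
$\delta:GL_r(\D_L)\to\Gamma$ that commutes with $\sigma_m$ and $\sigma_{m'}$.
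Let $k_A,k_B\in L$ be the exponents of $\delta(A),\delta(B)$. Applying
$\delta$ to \eqref{eq:AB} yields
\[
q(m,m')^r\,q(m',k_A)\,q(m,k_B)^{-1}\in Q_L.
\]
Thus $q(Z)=1$ for a matrix
\[
Z=m\wedge(rm'-k_B)+m'\wedge k_A+Z_L,
\]
where $Z_L$ is an integer combination of matrices $k\wedge k'$ with
$k,k'\in L$. By \eqref{eq:nonres}, $Zh=0$. Modulo the real span of $L$ and
$m'$, the vector $Zh$ equals $\bigl(h\cdot(rm'-k_B)\bigr)m$. Hence
$rm'-k_B\in\Lambda\subset L$, which is impossible.

For the last assertion, note that $M_{\{0\}}=M$.
\end{proof}

\subsection{Flux conservation}

\begin{proof}[Proof of Theorem~\ref{thm:noscar}]
Suppose that $a\ne0$. Take $h$ as in Definition~\ref{def:admissible}, let
$\F=\C$, and let $M\subset\mathfrak H$ be the $\A$-module generated by the
$a_b$. Lemma~\ref{lem:uncertainty} gives $M_\Lambda=0$, so $\Lambda\ne\{0\}$.
Let $m_1,\dots,m_s$ be a basis of $\Lambda$.

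By \eqref{eq:nonres}, the unitaries $W^{m_j}$ commute. Regard their joint
spectral measure $\mathsf E$ as a measure on $(\C^\times)^s$, and put
\[
\mu_b(X)=\|\mathsf E(X)a_b\|^2,\qquad\mu=\sum_b\mu_b.
\]
By \eqref{eq:torsion}, $\mu$ is carried by a proper algebraic subset. Choose an
irreducible subvariety $Y$ of least dimension with $\mu(Y)>0$. It is proper.

The point $(q(m_j,m))_{j\le s}$ depends only on $c=h\cdot m$; call it $z_c$.
The map $c\mapsto z_c$ is a homomorphism on the countable group
$h\cdot\Z^\E$, and
\[
W^m\mathsf E(X)=\mathsf E(z_{h\cdot m}X)W^m.
\]
If $c\ne0$ and $0\ne k\in\Lambda$, then $(k\wedge m)h=ck\ne0$, so
$q(k,m)\ne1$. By Kronecker's theorem the powers of $z_c$ are dense in the
compact torus, and hence Zariski dense in $(\C^\times)^s$. The translates
$Y_c=z_cY$ are therefore distinct. Their pairwise intersections have smaller
dimension than $Y$, and so are $\mu$-null.

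The equation $a=Ua$ gives
\begin{equation}\label{eq:shift}
\mu_b(z_{h_b}X)=\|\mathsf E(X)(Sa)_{\bar b}\|^2.
\end{equation}
Since $S$ is orthogonal, $\sum_b\mu_b(z_{h_b}X)=\sum_b\mu_b(X)$. Apply this to
$X_c=\bigcup_{c'\le c}Y_{c'}$. Because
$z_{h_b}X_c=X_{c+h_b}\supset X_c$, we get
$\mu_b(X_{c+h_b}\setminus X_c)=0$ for all $b$ and $c$. Hence
\begin{equation}\label{eq:noflux}
\mu_b(Y_c)=0\quad\text{for all $c$, whenever $h_b>0$.}
\end{equation}

Put $a'=\mathsf E(Y)a\ne0$. If $h_b>0$, then $a'_b=0$ and $(Sa')_{\bar b}=0$
by \eqref{eq:shift} and \eqref{eq:noflux}. If $h_b=0$, then $W_b$ commutes
with $\mathsf E(Y)$. Thus $a'=Ua'$. The edges on which $a'$ has a nonzero
component form a nonempty subgraph $K$. All of them are uncontrolled and have
$h_e=0$.

As in the static case \cite[Lemma~3.2]{N}, $K$ has no leaf at an interior
vertex. Indeed, suppose that $b$ is the only bond of $K$ issuing from such a
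vertex, and let $b'$ be another bond with the same origin. From
$a'_{\bar b'}=0$ we get $0=(Sa')_{b'}=\frac2da'_b$. Then $(Sa')_b=0$ and
$a'_{\bar b}=0$, so $e(b)$ does not belong to $K$. Consequently $K$ contains a
primitive subgraph, contrary to admissibility.
\end{proof}

\begin{corollary}[Stable secular inequality]\label{cor:stable}
Let $q$ be admissible, with $|q_{ef}|=1$. There are a constant $C$ and a
neighborhood of $q$ such that
\[
\|a\|\le C\bigl(\|a-Ua\|+\|\Pi a\|\bigr),\qquad a\in\mathfrak H^\B,
\]
for all unitaries $W_e$ whose commutation constants lie in that neighborhood.
\end{corollary}

\begin{proof}
Otherwise there are Hilbert spaces $\mathfrak H_j$, unitaries on them with
constants $q^j\to q$, and unit vectors $a^j$ for which the two norms on the
right tend to zero. Form the Hilbert ultraproduct of the $\mathfrak H_j$ along
a free ultrafilter. The induced unitaries have constants $q$, and the class of
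$(a^j)$ is an invisible unit vector. This contradicts
Theorem~\ref{thm:noscar}.
\end{proof}

\section{Observability and exact control}

\subsection{Recovery from the unfolded controlled edges}

\begin{lemma}[Instantaneous recovery]\label{lem:instant}
Assume that every loop is controlled and that $(\ell,v)$ is admissible. There
are $C$ and $R$ such that
\begin{equation}\label{eq:instant}
\|w\|\le C\|\Pi\Phi\|_{L^2(-R,R)},\qquad w\in\mathcal H,
\end{equation}
for the unfolding associated with any pair near $(\ell,v)$.
\end{lemma}

\begin{proof}
Let $\chi\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac12,\frac12]$, and put
$a=\chi(x/R)\Phi$. By \eqref{eq:secular},
\[
(a-Ua)_b=\bigl(\chi(x/R)-\chi((x-\ell_b)/R)\bigr)\Phi_b.
\]
Thus \eqref{eq:mass} gives $\|a-Ua\|\le CR^{-1/2}\|w\|$ and
$\|a\|\ge C^{-1}R^{1/2}\|w\|$ for large $R$. Apply Corollary~\ref{cor:stable}
on $L^2(\R)$ and fix $R$ large.
\end{proof}

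\subsection{Propagation along the line}

The right side of \eqref{eq:instant} involves a long interval, whereas we
observe a short interval $J$. A standard Carleman argument connects the two.
Fix $\rho\in C_c^\infty(J)$ with integral one, and define the primitive
\[
(\mathcal I\phi)(x)=\int\rho(y)\int_y^x\phi(z)\dd z\dd y.
\]

\begin{lemma}[Sideways estimate]\label{lem:sideways}
Let $I$ be a bounded open time interval and let $J\subset(-R,R)$ be a nonempty
open interval. Put $\Omega=I\times(-R-3,R+3)$. There are a nonempty open
interval $I'\subset I$, depending only on $I$ and $R$, and a constant $C$ such
that
\[
\|\phi\|_{L^2(I'\times(-R,R))}
\le Ce^{C\lambda}\bigl(\|\phi\|_{L^2(I\times J)}+\|\mathcal IP\phi\|_{L^2(\Omega)}\bigr)
+Ce^{-\lambda}\|\phi\|_{L^2(\Omega)}
\]
whenever $\phi,P\phi\in L^2(\Omega)$ and $\lambda\ge C$.
\end{lemma}

\begin{proof}
Translate time so that $I=(-2\sigma,2\sigma)$, and write $J=(x_1,x_2)$. By
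symmetry it suffices to treat $x_2<x<R$. Put
\[
z=x-R-4,\qquad A=(2R+4)^2/\sigma^2,\qquad\theta=z^2-At^2,\qquad
I'=(-A^{-1/2},A^{-1/2}).
\]
The symmetric and antisymmetric parts of
$e^{\lambda\theta}Pe^{-\lambda\theta}$ are
\[
P_+=i\partial_t+\partial_x^2+4\lambda^2z^2,\qquad
P_-=2i\lambda At-4\lambda z\partial_x-2\lambda.
\]
Their commutator is
$[P_+,P_-]=-8\lambda\partial_x^2+32\lambda^3z^2-2\lambda A$. Since $|z|\ge1$ on
$\Omega$, for $\lambda^2\ge\max(1,A)$ and $g\in C_c^\infty(\Omega)$ we obtain
\[
\|(P_++P_-)g\|^2\ge8\lambda\|g_x\|^2+30\lambda^3\|zg\|^2.
\]
With $g=e^{\lambda\theta}\psi$ we have
$e^{\lambda\theta}\psi_x=g_x-2\lambda zg$, and so
\begin{equation}\label{eq:carleman}
\|e^{\lambda\theta}\psi_x\|\le\|e^{\lambda\theta}P\psi\|.
\end{equation}
By mollification, this holds for all compactly supported $\psi$ with
$\psi,\psi_x,P\psi\in L^2$.

Let $\Psi=\mathcal I\phi$. Then
\[
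\Psi_x=\phi,\qquad P\Psi=\mathcal IP\phi-\int\rho'(y)\phi(t,y)\dd y.
\]
Moreover $\|\Psi\|\le C\|\phi\|$, both on $\Omega$ and on $I\times J$. Apply
\eqref{eq:carleman} to $\psi=\chi_1(t)\chi_2(x)\Psi$, where
$\chi_1\in C_c^\infty(I)$ equals $1$ on $[-\sigma,\sigma]$ and
$\chi_2\in C_c^\infty(x_1,R+3)$ equals $1$ on $[x_2,R+2]$. The commutator with
the cutoffs is bounded by $C(|\Psi|+|\phi|)$. It is supported in $I\times J$
and in the set where $x\ge R+2$ or $|t|\ge\sigma$. On the latter set
$\theta\le4$, whereas $\theta\ge15$ on $I'\times(x_2,R)$. Division by
$e^{15\lambda}$ proves the lemma.
\end{proof}

\subsection{Proofs of the control theorems}

\begin{proposition}[Observability with a compact remainder]\label{prop:obs}
Assume that every loop is controlled. Let $\ell^*$ be a motion that is
admissible at $t_0\in(0,T)$. For every sufficiently small open interval
$I\ni t_0$ there are a constant $C$ and a $C^1$ neighborhood of $\ell^*$ with
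the following property. For every motion in this neighborhood and every $V$,
solutions with $f=0$ satisfy
\begin{equation}\label{eq:remainder}
\|w(0)\|_0\le C\|w\|_{L^2(I\times\omega)}+\|\mathcal Kw(0)\|,
\end{equation}
where $\mathcal K$ is a compact operator and
$\|\mathcal K\|\le C\|\kappa\|_{L^2(I)}$.
\end{proposition}

\begin{proof}
Choose $I$ and the neighborhood so that \eqref{eq:instant} holds for all
$t\in I$, with $R$ larger than all the lengths. After shrinking them, each
controlled bond $b$ has a fixed interval $J_b\subset(0,\ell_b(t))$ that
corresponds to points of $\omega$ for all $t\in I$. Let $\mathcal I_b$ be the
associated primitive.

Integrate the square of \eqref{eq:instant} over $I'$, and apply
Lemma~\ref{lem:sideways} to each controlled component $\Phi_b$. Norm
conservation, \eqref{eq:mass} and Proposition~\ref{prop:dynamics} give
\begin{equation}\label{eq:before-absorb}
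\|w(0)\|_0\le Ce^{C\lambda}\Bigl(\|w\|_{L^2(I\times\omega)}
+\sum_b\|\mathcal I_bF_b\|_{L^2(\Omega)}\Bigr)+Ce^{-\lambda}\|w(0)\|_0,
\end{equation}
where the sum runs over the controlled bonds. Fix $\lambda$ large and absorb
the last term. This gives \eqref{eq:remainder}, with $\mathcal K$ a constant
multiple of $w(0)\mapsto(\mathcal I_bF_b)_b$. The bound on $\|\mathcal K\|$
follows from \eqref{eq:F}.

If a sequence of data tends weakly to zero, then so does $F_b(t)$ in
$L^2(-R-3,R+3)$, for almost every $t$. Since $\mathcal I_b$ is compact on this
space, $\mathcal I_bF_b(t)$ tends to zero in norm. Dominated convergence and
\eqref{eq:F} show that $\mathcal K$ is compact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
If $e$ is an uncontrolled loop, put
\[
w_e(t,y)=\ell_e(t)^{-1/2}
\exp\Bigl(-4\pi^2i\int_0^t\ell_e(s)^{-2}\dd s\Bigr)\sin2\pi y,
\]
and put $w=0$ elsewhere. This solves \eqref{eq:main} with $V=f=0$ and violates
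\eqref{eq:obs}. If every loop is controlled, apply Lemma~\ref{lem:examples}
and Proposition~\ref{prop:obs}. Here $\kappa=0$, so $\mathcal K=0$ and
\eqref{eq:obs} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(i) Let $\ell^*$ be admissible at $t_0$ and uniform near $t_0$. Take $I$ inside
the interval of uniformity. Then
$\|\kappa\|_{L^2(I)}\le C\|\ell-\ell^*\|_{H^2}$, so the remainder in
\eqref{eq:remainder} can be absorbed for all $\ell$ in an $H^2$ neighborhood
of $\ell^*$.

Such motions $\ell^*$ are dense. Given $\ell$, add $(t-t_0)v$ with $v$ small,
chosen by Lemma~\ref{lem:examples} to make the pair at $t_0$ admissible. Then
replace the second derivative by zero on $(t_0-\eta,t_0+\eta)$, keeping the
position and velocity at $t_0$. This last change tends to zero in $H^2$ as
$\eta\to0$.

(ii) By \eqref{eq:remainder} and the compactness of $\mathcal K$, the operator
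$O$ has closed range and finite-dimensional kernel. The range of its adjoint
is therefore closed and has finite codimension.

(iii) Let $O_\mu$ be the observation operator for the potential $\mu V$. The
Duhamel series shows that it is entire in $\mu$, and so is
$O_{\bar\mu}^*O_\mu$. By (ii), this operator is Fredholm for real $\mu$, hence
on a connected complex neighborhood of $\R$. It is invertible at $\mu=0$,
where $\mathcal K=0$. By the analytic Fredholm theorem, it is invertible
outside a closed discrete subset of that neighborhood.
\end{proof}

\begin{remark}[The moving-wall model]\label{rem:SS}
In the gauge of \cite[(2.21)--(2.24)]{SS}, and with $g_e=\ell_e^{1/2}w_e$, the
model of Smilansky and Sofer is \eqref{eq:main} with
\[
V_e=\tfrac14\ell_e\ddot\ell_e\,y(y-1)-\tfrac1{16}\dot\ell_e^{\,2}.
\]
Theorem~\ref{thm:generic}(ii) therefore applies to it. When all edges move at
one constant speed, $V$ is a constant and can be removed by a phase. Thus
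Theorem~\ref{thm:uniform}(ii) with $\mathcal M=\E$ gives exact controllability
in that model too.
\end{remark}

\begin{remark}[Some velocities must be excluded]\label{rem:homothety}
Let $V=0$ and $\ell(t)=r(t)\ell^0$. The substitution
$w(t)=r(t)^{-1/2}z(\int_0^tr^{-2})$ reduces \eqref{eq:main} to the static
equation. If $\ell^0$ is rationally independent and GGCC fails, this equation
is not exactly controllable \cite[Theorem~1.2]{N}. For these motions all
$q_{ef}$ equal $1$.
\end{remark}

\section{Quantitative cost of slow motion}

The compactness argument in Corollary~\ref{cor:stable} gives no constant. We
replace it by a polynomial identity.

\begin{proposition}[Algebraic left inverse]\label{prop:inverse}
Assume that every loop is controlled. There are a nonzero Laurent polynomial
$p$ in the variables $(q_{ef})_{e<f}$ and matrices $L_1,L_2$ such that, for
every $q$,
\begin{equation}\label{eq:bezout}
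L_1(I-U)+L_2\Pi=p(q)I.
\end{equation}
The entries of $L_1,L_2$ are finite sums of monomials $W^m$ whose coefficients
are Laurent polynomials in $q$.
\end{proposition}

\begin{proof}
Let $\F$ be the field of rational functions over $\C$ in indeterminates
$q_{ef}$, $e<f$. Then $q(Z)=1$ only for $Z=0$. Hence $q$ is $h$-nonresonant for
every positive rationally independent $h$. Let $M$ be the quotient of the free
left module $\A^\B$ by the rows of $I-U$ and of $\Pi$. Its canonical generators
form an invisible vector, so $M=0$ by Lemma~\ref{lem:uncertainty}. This gives
\eqref{eq:bezout} over $\F$, with $p=1$. Clearing the scalar denominators gives
an identity that can be specialized to any $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
For the motion $\ell^0+\eps tv$, the number $p_\eps=p(q)$ does not depend on
$t$. It is a nontrivial finite linear combination of the functions
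$\exp(\frac i2\eps\,v\cdot Z\ell^0)$, whose frequencies are distinct by
hypothesis. It is thus a nonzero entire function of $\eps$, and
$|p_\eps|\ge C^{-1}\eps^{N_0}$ for some $N_0$ and all small $\eps>0$.

Applying \eqref{eq:bezout} to $\Phi$ gives $p_\eps\Phi=L_2\Pi\Phi$. Each $W^m$
is a translation followed by a unimodular multiplier. Therefore
\[
|p_\eps|\,\|w(t)\|_t\le C\|\Pi\Phi(t)\|_{L^2(-R,R)},
\]
with $C$ and $R$ independent of $t$ and of small $\eps$. Use this in place of
\eqref{eq:instant} in the derivation of \eqref{eq:before-absorb}. The
intervals $I$ and $J_b$ can be chosen independently of $\eps$, and $F=0$. We
obtain
\[
|p_\eps|\,\|w(0)\|_0\le Ce^{C\lambda}\|w\|_{L^2(I\times\omega)}
+Ce^{-\lambda}\|w(0)\|_0.
\]
The choice $e^{\lambda}=C'/|p_\eps|$, with $C'$ large, proves the upper bound.

For the lower bound we use Nguyen's quantitative scar theorem
\cite[Section~6]{N}, applied to a primitive subgraph that misses $\omega$.
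Under our Diophantine hypothesis it gives normalized eigenfunctions $\phi_j$
of $-\Delta_{\ell^0}$, with eigenvalues $k_j^2\to\infty$, such that
$\|\phi_j\|_{L^2(\omega)}\le Ck_j^{-1/\tau}$.

Let $w$ solve \eqref{eq:main} with $f=0$, and let $\tilde w$ solve
\eqref{eq:reduced}, both with datum $\phi_j$. Uniformly on $[0,T]$,
\[
\|\tilde w\|_{H^1}\le Ck_j,\qquad\|\tilde w\|_t=1+O(\eps),\qquad
\|w-\tilde w\|_t=O(\eps).
\]
The coefficients of the forms vary by $O(\eps)$, so
$\mathfrak a_t(\tilde w,\phi_j)=k_j^2\mathfrak m_t(\tilde w,\phi_j)+O(\eps k_j^2)$.
By \eqref{eq:reduced},
$\mathfrak m_t(\tilde w,\phi_j)=e^{-ik_j^2t}+O(\eps k_j^2)$. Hence
\[
\|w-e^{-ik_j^2t}\phi_j\|_t^2=O(\eps k_j^2).
\]
For $\eps_j=k_j^{-2-2/\tau}$, the observed norm of $w$ is at most
$Ck_j^{-1/\tau}=C\eps_j^{1/(2\tau+2)}$.
\end{proof}

\section{Discussion and scope}

For a generic static metric, every uncontrolled primitive subgraph obstructs
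exact controllability of the free equation. For a generic motion, only
uncontrolled loops do. The difference has a simple source: a scar on a loop
constrains one phase, while any other invisible state constrains at least two.
The proof uses the motion only on an arbitrarily short time interval. The
graph may therefore start and end at any prescribed metric and stay
arbitrarily close to it throughout.

Several questions remain open. We do not claim that admissibility, or the
condition on $\mathcal M$ in Theorem~\ref{thm:uniform}(ii), is necessary. For a
general prescribed potential, including the moving-wall model with unequal
speeds, we prove only finite codimension of the reachable space. The exponents
in the two bounds of Theorem~\ref{thm:cost} are not shown to agree.

\end{document}
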